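# How Many Basic Partitionings Does Consensus Clustering Need? A Coding-Theoretic View

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consensus clustering fuses $r$ basic partitionings of $n$ objects into one partitioning with $K$ clusters. An iteration of K-means-based Consensus Clustering (KCC) takes time linear in $n$, provided that $r$ need not grow with $n$. Experiments suggest that $r\approx 50$ is enough, and existing theory shows that $r\gg\log n$ is enough for a co-association objective. In this paper, we characterize the worst-case growth of $r$ for a broad class of KCC utility functions and every fixed $K\ge3$. We assign each utility function a degree $D$. When the basic partitionings have at most $q$ clusters, the number of them that is necessary and sufficient for constant accuracy equals, up to constants in the parameters, the largest message length of a $D$-query locally decodable code of length $q$. The upper bound is attained by the KCC optimum and allows arbitrary missing labels. The lower bound holds for every consensus method. Degree two thus needs $\Theta(\log q)$ basic partitionings, and every higher degree needs more than any power of $\log q$. For the Shannon entropy utility, $q^{o(1)}$ suffice at every fixed accuracy if and only if constant-query locally decodable codes require superpolynomial length.

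**Index Terms**—Consensus Clustering, K-means, Utility Function, Sample Complexity, Locally Decodable Code

## 1 Introduction

Consensus clustering runs a randomized clustering procedure many times and returns a partitioning that agrees well with the outcomes, which are called basic partitionings [1], [2]. Each outcome reflects accidents of initialization, parameter choice and feature selection. The purpose of the ensemble is to average these accidents away, so its size is the first parameter a user must choose.

Wu, Liu, Xiong, Cao and Chen [3] identified a family of utility functions for which consensus clustering reduces to K-means. They called the resulting framework KCC, and found its entropy-based members the most reliable. They also observed that the results stabilize at about 50 basic partitionings, but cautioned that this critical point might rise with the number $n$ of objects [3, Section 6.4.1]. The question matters because the linear running time of KCC treats the ensemble size $r$ as a constant. More recently, Zhang et al. [4] proved that $r\gg\log n$ suffices for a spectral objective built on the co-association matrix. One might expect a logarithmic ensemble to suffice for the other utility functions too.

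In this paper, we show that it does not, and we identify the quantity that replaces the logarithm. The contributions are as follows. First, we define regular utility functions and their degree. We bound the ensemble size from above by the message length of locally decodable codes with that many queries. Second, we prove a matching lower bound for $K\ge3$. It turns an arbitrary locally decodable code into a consensus problem that no method can solve from fewer basic partitionings, whatever its running time. Third, we extend the characterization to incomplete basic partitionings.

With $q$ denoting the number of clusters allowed in a basic partitioning, the results show that: (a) the critical ensemble size depends on $q$, and not otherwise on $n$; (b) it is $\Theta(\log q)$ for quadratic utility functions; (c) it exceeds every power of $\log q$ for every regular utility function of higher degree, including entropy; (d) it is nevertheless $O(q^{1-c})$ for some $c>0$; (e) deciding whether it can be polynomial in $q$ is equivalent to a central open problem on locally decodable codes. The default generation strategy of [3] allows $q=\sqrt n$. In that range, no polylogarithmic ensemble size carries a general guarantee.

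**Overview.** Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 proves the two bounds. Section 5 treats missing labels. Section 6 works out the consequences for specific utility functions, and Section 7 concludes.

## 2 Related Work

The relevant studies fall into two groups: the statistical theory of cluster ensembles, and the theory of locally decodable codes (LDCs).

In the first group, Topchy et al. [5] and Jain [6] studied the convergence of consensus partitionings as $r\to\infty$ on a fixed data set. Liu et al. [7] gave generalization bounds in $n$ for spectral ensemble clustering. Closest to our question, Zhang et al. [4] let both quantities grow. Under an eigengap assumption, they proved error bounds of order $\sqrt{(\log n)/r}+1/\sqrt n$ for a spectral co-association objective. Such objectives see only pairs of objects, so matrix concentration applies. The logarithm is the one familiar from random Cayley graphs [8]. The entropy and $L_p$ utility functions of [3] also see larger groups of objects, and these analyses do not cover them.

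In the second group, Katz and Trevisan [9] defined LDCs and related them to codes with evenly spread queries. The closest work to ours is by Briët, Dvir and Gopi [10]. They showed that LDCs are equivalent to distributions over smooth functions on the Boolean cube whose empirical means converge slowly in the supremum norm. They proposed unions of random hypergraph matchings as one source of such distributions. Our upper bound follows their scheme, which combines symmetrization with the Mendelson–Vershynin theorem [11]. We add a moment approximation and a reduction of the code length from $n$ to $O(q)$.

The converse in [10] does not give a lower bound for consensus clustering. It chooses its smooth functions freely, whereas a utility function is prescribed, ignores the names of labels, and rewards keeping objects together. It also shows only that an empirical mean is inaccurate somewhere, which does not prevent a good maximizer from being found. Our main construction overcomes both obstacles. Its use of three labels is in the spirit of the multiterminal cut gadgets of Dahlhaus et al. [12], and its encoding of bits by coordinate projections is familiar from dictatorship tests.

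## 3 Preliminaries and Problem Definition

This section fixes the notation, states the results we quote, and defines the critical ensemble size. We write $[K]=\{1,\dots,K\}$, and $\log$ has base 2.

### 3.1 Consensus Clustering

Let $\mathcal X$ be a set of $n$ objects. A *consensus partitioning* is a map $\pi:\mathcal X\to[K]$, with empty clusters allowed. A *basic partitioning* (BP) $\sigma$ divides $\mathcal X$ into nonempty sets, which we call *cells*. A BP is *uniform* if its cells have equal size.

Let $p_{uj}$ be the fraction of all objects that have label $u$ in $\pi$ and lie in cell $j$ of $\sigma$. Let $p_{u+}$ and $p_{+j}$ be the marginals. The KCC utility functions of [3] have the form

$$U(\pi,\sigma)=\sum_{u=1}^K p_{u+}\,\mu_\sigma\big(\langle p_{uj}/p_{u+}\rangle_j\big),\tag{1}$$

with $\mu_\sigma$ convex. Given $\Pi=(\sigma_1,\dots,\sigma_r)$, KCC seeks to maximize $\Gamma_\Pi(\pi)=\frac1r\sum_iU(\pi,\sigma_i)$.

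### 3.2 Locally Decodable Codes

**Definition 1.** A map $\mathcal E:\{\pm1\}^k\to\{\pm1\}^N$ is a *$(d,\delta)$-code* if, for each $i\in[k]$, there are a random tuple $Q\in[N]^d$, each coordinate of which is uniform on $[N]$, and functions $h_{i,Q}:\{\pm1\}^d\to[-1,1]$ such that

$$b_i\,\mathbb E_Q\,h_{i,Q}\big(\mathcal E(b)_{Q_1},\dots,\mathcal E(b)_{Q_d}\big)\ge\delta\qquad\text{for all }b\in\{\pm1\}^k.$$

For $0<\delta\le1$, let $k_d(N,\delta)\ge1$ be the largest message length of a $(d,\delta)$-code of length at most $N$.

Up to constants in the parameters, these are the binary $d$-query LDCs. A decoder with uniform queries tolerates a small constant fraction of errors, by a union bound. Conversely, an LDC has a decoder that queries each position with probability $O(1/N)$ [9]. Running it with a small constant probability, and otherwise making dummy queries and returning 0, makes the queries exactly uniform.

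For uniform $b$, each bit $b_i$ can be guessed from $\mathcal E(b)$ with probability at least $(1+\delta)/2$. Hence

$$N\ge I(b;\mathcal E(b))\ge\sum_iI(b_i;\mathcal E(b))\ge k\delta^2/2.\tag{2}$$

The following bounds are known for fixed $d$ and $\delta$.

- **(C1)** $k_2(N,\delta)=\Theta(\log N)$, by the Hadamard code and [13].
- **(C2)** For every integer $t\ge2$, there are $d$ and $\delta$ with $k_d(N,\delta)\ge\exp\big(\Omega((\log\log N)^t/(\log\log\log N)^{t-1})\big)$. For $t=2$, one can take $d=3$. This is due to Efremenko [14], building on [15].
- **(C3)** $k_d(N,\delta)\le N^{1-2/d}(\log N)^{O(1)}$ for $d\ge3$ [13], [16], [17], [18].

We also need a covering theorem. A set $S\subseteq[0,1]^r$ *$\delta$-shatters* $I\subseteq[r]$ if there are levels $t_i\in[0,1]$ such that, for every $b\in\{\pm1\}^I$, some $v\in S$ satisfies $b_i(v_i-t_i)\ge\delta$ for all $i\in I$.

- **(MV)** [11, Theorem 1] There are absolute constants $c_1>0$ and $0<c_2\le1$ with the following property. If $0<t<1$ and $S$ does not $c_2t$-shatter any set of size greater than $k$, then $S$ has a $t$-net of at most $(2/t)^{c_1k}$ of its own points in the norm $(\frac1r\sum_iv_i^2)^{1/2}$.

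### 3.3 Problem Definition

A *generator* $G$ is a probability distribution over BPs of $\mathcal X$. It models any generation strategy whose runs are independent. An infinite ensemble would have the consensus function $\Gamma_G(\pi)=\mathbb E_{\sigma\sim G}U(\pi,\sigma)$. A *consensus method* is any map, possibly randomized, from $r$ BPs to a consensus partitioning $\hat\pi$. Its *regret* is

$$\max_\pi\Gamma_G(\pi)-\mathbb E\,\Gamma_G(\hat\pi),$$

where the BPs are drawn independently from $G$.

**Definition 2 (Critical Size).** Fix $U$ and $K$. The *critical size* $r^*(q,\epsilon)$ is the least $r$ for which some consensus method has regret at most $\epsilon$ on every finite $\mathcal X$ and every generator whose BPs have at most $q$ cells.

We are concerned with three questions:

- How does $r^*$ grow, and how does its growth depend on $U$?
- Can any method do substantially better than maximizing $\Gamma_\Pi$?
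- Do incomplete BPs change the answer?

## 4 The Critical Size of K-means-based Consensus Clustering

In this section, we introduce the class of utility functions and prove the two directions of the characterization.

### 4.1 Regular Utility Functions

Pick an object uniformly at random, and let $Y=(Y_1,\dots,Y_K)$ be the vector of label proportions in its cell. Then $\mathbb EY_u=p_{u+}$. We call the law of $Y$ the *profile* of $(\pi,\sigma)$. A profile is *balanced* if $\mathbb EY_u=1/K$ for all $u$.

More generally, a profile is any probability law on the simplex. Profiles form a compact metric space under the Wasserstein distance $\min\mathbb E\|Y-Y'\|_1$, where the minimum is over couplings. Relabeling $\gamma n$ objects moves the profile by at most $2\gamma$, for every $\sigma$.

In Eq. (1), take $\mu_\sigma(v)=g\big(\sum_jp_{+j}\varphi(v_j/p_{+j})\big)$. Then $U$ is a function of the profile:

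$$U=\sum_u\Phi(Y_u),\qquad\Phi(W)=\mathbb EW\cdot g\big(\mathbb E\varphi(W/\mathbb EW)\big),\tag{3}$$

with $\Phi(W)=0$ when $\mathbb EW=0$.

**Definition 3 (Regular Utility Function).** A KCC utility function of the form (3) is *regular* if:

1. $\varphi$ is continuous and strictly convex on $[0,\infty)$, and real analytic on $(0,\infty)$;
2. $g$ is continuous, concave and strictly increasing on $[\varphi(1),\infty)$, with $g(\varphi(1))=0$;
3. $\beta(t)=t\,g\big(t\varphi(1/t)+(1-t)\varphi(0)\big)$ is strictly concave on $(0,1]$ and tends to $\beta(0):=0$ as $t\to0$.

Its *degree* $D$ is the degree of $\varphi$ if $\varphi$ is a polynomial, and $D=\infty$ otherwise.

**Example.** Table 1 lists some regular utility functions. The first is the entropy utility $U_H$ of [3], which equals the mutual information $I(\pi;\sigma)$. On uniform BPs, the next two are exactly the normalized functions $NU_{\cos}$ and $NU_{L_p}$ of [3].

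**TABLE 1. Some Regular Utility Functions**

| Utility | $\varphi(t)$ | $g(z)$ | $\beta(t)$ | Degree |
|---|---|---|---|---|
| Entropy | $t\log t$ | $z$ | $-t\log t$ | $\infty$ |
| Cosine | $t^2$ | $\sqrt z-1$ | $\sqrt t-t$ | $2$ |
| $L_p$, $p>1$ | $t^p$ | $z^{1/p}-1$ | $t^{1/p}-t$ | $p$ if an integer, else $\infty$ |
| Hellinger | $1-\sqrt t$ | $z$ | $t-t^{3/2}$ | $\infty$ |

Put $U_{\max}=K\beta(1/K)>0$ and $\psi(y)=\frac1K\sum_u\varphi(Ky_u)$. By convexity, $\psi\ge\varphi(1)$ on the simplex.

**Lemma 1.** *For a regular $U$:*

1. *$U$ is a continuous function of the profile;*
2. *$0\le U\le U_{\max}$, and $U=U_{\max}$ exactly when $Y$ is uniform on the $K$ vertices of the simplex;*
3. *on balanced profiles $U\le g(\mathbb E\psi(Y))$, with equality if all $Y_u$ have the same law.*

*Proof:* Let $W\in[0,1]$ have mean $t>0$. Jensen's inequality gives $\mathbb E\varphi(W/t)\ge\varphi(1)$. Also, $\varphi(W/t)\le W\varphi(1/t)+(1-W)\varphi(0)$, strictly unless $W\in\{0,1\}$. Hence $0\le\Phi(W)\le\beta(t)$, with equality on the right exactly when $W\in\{0,1\}$ almost surely.

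Continuity of $\Phi$ is clear where $\mathbb EW>0$, and follows from this bound where $\mathbb EW=0$. Strict concavity of $\beta$ then gives the second claim. On a balanced profile, $U=\frac1K\sum_ug(\mathbb E\varphi(KY_u))$, so concavity of $g$ gives the third. □

### 4.2 Consensus Clustering to Local Decoding

We first treat functions of finitely many moments of the profile. The cell weights in the next lemma are needed in Section 5.

**Lemma 2.** *Let $d\ge2$, $\Lambda\ge1$ and $0<\epsilon\le1$. Suppose each BP $\sigma$ comes with cell weights $a_j\in[0,1]$ and a function $F_\sigma:[0,1]^{Kd}\to[-\Lambda,\Lambda]$ that is $\Lambda$-Lipschitz in the $L_1$ norm. Define*

$$M_{ue}(\pi,\sigma)=\sum_ja_j\,p_{+j}\Big(\frac{p_{uj}}{p_{+j}}\Big)^e\quad(u\in[K],\ e\in[d]),\qquad V(\pi,\sigma)=F_\sigma(M(\pi,\sigma)).$$

*There are $\delta,A>0$, depending only on $K,d,\Lambda,\epsilon$, such that for every generator with at most $q$ cells per BP and every $r\ge A\,k_d(Aq,\delta)$,*

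$$\mathbb E\max_\pi\Big|\frac1r\sum_{i=1}^rV(\pi,\sigma_i)-\mathbb E_\sigma V(\pi,\sigma)\Big|\le\epsilon.$$

*Proof:* Let $\xi_1,\dots,\xi_r$ be independent uniform signs. By the symmetrization inequality, it suffices to show, for arbitrary fixed $\sigma_1,\dots,\sigma_r$, that

$$\mathcal R:=\mathbb E_\xi\max_\pi\Big|\frac1r\sum_i\xi_iV(\pi,\sigma_i)\Big|\le\frac\epsilon2.$$

We first reduce the number of objects. Draw $x_1,\dots,x_N$ independently and uniformly from $\mathcal X$, where $N=\lceil(16\Lambda Kd^2/\epsilon)^2\rceil q$. Hats denote quantities computed on this sample, counted with multiplicity.

The function $(x,y)\mapsto y(x/y)^e$ on $\{0\le x\le y\}$, set to zero at the origin, has partial derivatives bounded by $d$ in absolute value. For fixed $\pi$ and $\sigma_i$, both $\mathbb E|\hat p_{uj}-p_{uj}|$ and $\mathbb E|\hat p_{+j}-p_{+j}|$ are at most $\sqrt{p_{+j}/N}$. Since $\sum_j\sqrt{p_{+j}}\le\sqrt q$,

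$$\mathbb E|\hat M_{ue}-M_{ue}|\le2d\sqrt{q/N},\qquad\text{and so}\qquad\mathbb E|\hat V-V|\le\epsilon/8.$$

For each $\xi$, apply this to the maximizer in $\mathcal R$, which does not depend on the sample. It follows that some sample satisfies $\mathcal R\le\hat{\mathcal R}+\epsilon/8$. Fix such a sample.

We next extract a code. Let $t=\epsilon/(8\Lambda Kd)$, $\delta=c_2t$ and $k=k_d(N,\delta)$. Consider

$$S_{ue}=\{(\hat M_{ue}(\pi,\sigma_i))_{i\le r}:\pi\}\subseteq[0,1]^r.$$

Suppose this set $\delta$-shatters $I$, with levels $t_i$ and witnesses $\pi_b$. Encode $b\in\{\pm1\}^I$ by the $N$ bits recording whether $\pi_b(x_l)=u$.

To decode $b_i$, choose cell $j$ of $\sigma_i$ with probability $\hat p_{+j}$. Query $d$ independent uniform indices $l$ among those with $x_l$ in that cell. Return $a_j-t_i$ if the first $e$ queried objects all have label $u$, and $-t_i$ otherwise. Each query is uniform on $[N]$, and the expected output is $\hat M_{ue}(\pi_b,\sigma_i)-t_i$. This is a $(d,\delta)$-code, so $|I|\le k$.

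By (MV), each $S_{ue}$ has a $t$-net of size at most $(2/t)^{c_1k}$. Replacing all $Kd$ moment vectors by net points changes $\frac1r\sum_i\xi_i\hat V(\pi,\sigma_i)$ by at most $\Lambda Kdt=\epsilon/8$. The maximal inequality for finitely many Rademacher sums now gives

$$\hat{\mathcal R}\le\frac\epsilon8+\Lambda\sqrt{\frac{2\big(\ln2+c_1Kdk\ln(2/t)\big)}r}.$$

For $A$ large enough, $N\le Aq$ and the last term is at most $\epsilon/4$. □

**Theorem 1.** *Let $U$ be regular of degree $D$, let $K\ge2$, and let $0<\epsilon\le1$. There are a finite $d$ with $2\le d\le D$ and constants $\delta,A>0$ such that, for every $\mathcal X$, every generator $G$ with at most $q$ cells per BP, and every $r\ge A\,k_d(Aq,\delta)$,*

$$\mathbb E\max_\pi|\Gamma_\Pi(\pi)-\Gamma_G(\pi)|\le\epsilon.\tag{4}$$

*In particular, $r^*(q,\epsilon)\le\lceil A\,k_d(Aq,\delta)\rceil$.*

*Proof:* The value of $U$ is determined by the moments $\mathbb EY_u^e$ with $e\le D$. For finite $D$ this follows from Eq. (3). For $D=\infty$ it holds because moments determine a law on $[0,1]$.

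By the Stone–Weierstrass theorem, a continuous function on a compact space that is determined by a family of continuous functions is a uniform limit of polynomials in them. So there are a finite $d$ with $2\le d\le D$ and a polynomial $F$ in $(\mathbb EY_u^e)_{u\le K,e\le d}$ that is within $\epsilon/3$ of $U$ on all profiles. Lemma 2, with $a_j=1$, $F_\sigma=F$ and accuracy $\epsilon/3$, gives Eq. (4).

Let $\hat\pi$ maximize $\Gamma_\Pi$, and let $\pi^*$ maximize $\Gamma_G$. Then

$$\Gamma_G(\pi^*)=\mathbb E\Gamma_\Pi(\pi^*)\le\mathbb E\Gamma_\Pi(\hat\pi)\le\mathbb E\Gamma_G(\hat\pi)+\epsilon.\qquad\square$$

**Remark 1.** Eq. (4) holds for all partitionings at once, so it also covers the K-means heuristic. If the heuristic misses the maximum of $\Gamma_\Pi$ by $\gamma$ on average, its regret is at most $\epsilon+\gamma$.

### 4.3 Local Decoding to Consensus Clustering

We now turn a code into a hard consensus problem. Fix a regular $U$ of degree $D$, an integer $K\ge3$, a finite $d$ with $2\le d\le D$, and $0<\delta\le1$. In this subsection, a *constant* depends only on $U,K,d,\delta$.

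#### 4.3.1 Parity Form of a Code

The next lemma is a version of the standard normal form for LDCs [9], [13]. We prove it because we need it for every message.

**Lemma 3.** *There is a constant $\theta>0$ with the following property. Given a $(d,\delta)$-code with message length $k$ and length $N$, there are an integer $L$ with $N\le L=O(N)$, a map $\mathcal F:\{\pm1\}^k\to\{\pm1\}^L$, and lists $H_1,\dots,H_k$ of signed tuples $(x_1,\dots,x_d;s)\in[L]^d\times\{\pm1\}$ such that:*

1. *the lists have equal length, and no position occurs in two different tuples of one list;*
2. *the functions $\Theta_i(f)=\frac1L\sum_{(x;s)\in H_i}s\prod_{j=1}^df(x_j)$ satisfy $b_i\Theta_i(\mathcal F(b))\ge\theta$ for all $b$ and $i$.*

*Proof:* Put $\alpha=2^{-d}\delta$, $c_3=\lceil32/(\alpha\delta)^2\rceil$ and $c_4=\lceil4c_3d^2/\alpha\rceil$. Let $T=c_3N$ and $L=2c_4N$. The word $\mathcal F(b)$ consists of $c_4$ copies of $\mathcal E(b)$, followed by $c_4N$ entries equal to $1$.

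Fix $i$, and draw a signed tuple as follows. Draw $Q$, a uniform subset $S\subseteq[d]$, and a sign $s$ whose mean is the Fourier coefficient $\hat h_{i,Q}(S)$. For $j\in S$, let $x_j$ be position $Q_j$ in a random copy. For $j\notin S$, let $x_j$ be a random position in the constant half. Each $x_j$ is uniform on $[L]$, and Fourier inversion gives

$$b_i\,\mathbb E\Big[s\prod_j\mathcal F(b)_{x_j}\Big]\ge\alpha.$$

Draw $T$ such tuples independently. By Hoeffding's inequality and Eq. (2), the probability that the corresponding sum is below $\alpha T/2$ for some $b$ is at most $2^ke^{-T\alpha^2/8}\le(2e^{-2})^k<1/2$. The expected number of tuples sharing a position with an earlier tuple is at most $T^2d^2/L\le\alpha T/8$. With probability at least $1/2$, there are at most $\alpha T/4$ of them.

Fix an outcome that is good in both respects. Delete exactly $\lfloor\alpha T/4\rfloor$ tuples, including all those that share a position with an earlier one. The remaining sum is at least $\alpha T/4$ for every $b$. So $\theta=\alpha c_3/(8c_4)$ works. □

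#### 4.3.2 Construction of the Basic Partitionings

Since $d\le D$ and $\varphi$ is analytic, $\varphi^{(d)}$ has no zero on some subinterval of $(0,K)$. Choose integers $m$, divisible by 3, and $\ell\ge0$ so that $[K\ell/m,\,K(\ell+d)/m]$ lies in that subinterval. By the mean value theorem for finite differences,

$$\kappa:=\sum_{j=0}^d(-1)^{d-j}\binom dj\varphi\Big(\frac{K(\ell+j)}m\Big)\ne0.\tag{5}$$

Every cell will have $m$ objects.

Let $\psi_2=\psi(\frac23,\frac13,0,\dots,0)$ and $\psi_3=\psi(\frac13,\frac13,\frac13,0,\dots,0)$. Strict convexity gives $\psi_2>\psi_3$. Put $\Psi=\max\psi-\min\psi$ and $J=2^dK^3m$. Choose first $\lambda_2$ and then $\lambda_1$, both multiples of $m$, so that

$$\lambda_2(\psi_2-\psi_3)\ge\Psi J,\qquad\lambda_1(\psi_2-\psi_3)\ge\Psi(2K^3\lambda_2+J).\tag{6}$$

Finally, put $B_0=m(K^2\lambda_1+2K^3\lambda_2+J)$. All of these numbers are constants.

The set $\mathcal X$ is a disjoint union of *blocks* $B(x,u,v)$, for $x\in[L]$ and $u,v\in[K]$. A block has $B_0$ objects if $u\ne v$, and $KB_0$ objects if $u=v$. Thus $n=LK(2K-1)B_0$. The *anchor* $A_u=\bigcup_xB(x,u,u)$ holds a fraction $1/(2K-1)$ of the objects.

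Call $\pi$ *blockwise* if it is constant on each block and gives $A_u$ the label $u$. A word $f\in\{\pm1\}^L$ defines a blockwise partitioning $\pi_f$ with clusters of equal size:

$$\pi_f\text{ gives }B(x,u,v)\text{ the label }\begin{cases}u,&f(x)=1,\\v,&f(x)=-1.\end{cases}$$

For $i\in[k]$ and $z\in\{\pm1\}$, the BP $\sigma_{i,z}$ has four types of cells.

- **Type I.** For every $x$ and every ordered pair $u\ne v$, form $\lambda_1$ cells. Each takes $m/3$ objects from each of $B(x,u,v)$, $B(x,u,u)$ and $B(x,v,v)$.

- **Type II.** For every $x$ and every ordered triple of distinct labels $(u,v,w)$, form $\lambda_2$ cells that take $m/3$ objects from each of $B(x,u,v)$, $B(x,u,w)$ and $B(x,w,w)$. Form another $\lambda_2$ cells in the same way from $B(x,v,u)$, $B(x,w,u)$ and $B(x,w,w)$.

- **Type III.** For every $(x_1,\dots,x_d;s)\in H_i$, every ordered triple of distinct labels $(u,v,w)$, and every $\xi\in\{\pm1\}^d$ with $\prod_j\xi_j=zs\operatorname{sgn}\kappa$, form $m$ cells as follows. Put $v_j=v$ for $j<d$, and $v_d=w$. The $j$th object of the cell comes from $B(x_j,u,v_j)$ if $\xi_j=1$, and from $B(x_j,v_j,u)$ otherwise. Add $\ell$ objects from $B(x_1,u,u)$ and $m-\ell-d$ objects from $B(x_1,v,v)$.

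- **Type IV.** Cut the unused objects of each block into cells within that block.

Each position lies in at most one tuple of $H_i$, so its blocks meet at most $J$ cells of Type III. The blocks are therefore large enough to supply all these cells disjointly. Every multiplicity is divisible by $m$, so the Type IV cells can be formed. We fix one such $\sigma_{i,z}$ for each $(i,z)$, independently of any message.

Write $Z(\pi,\sigma)=\mathbb E\psi(Y)$. For a uniform BP, this is the average of $\psi$ over the cells. We first show that the Type III cells evaluate the decoder.

**Lemma 4.** *There are a constant $\zeta>0$ and a number $Z_0\in[\varphi(1),\max\psi]$ such that, for all $f,i,z$,*

$$Z(\pi_f,\sigma_{i,z})=Z_0+\zeta z\Theta_i(f),\qquad U(\pi_f,\sigma_{i,z})=g\big(Z_0+\zeta z\Theta_i(f)\big).$$

*Proof:* Under $\pi_f$, every cell of Type I or II has value $\psi_2$, and every cell of Type IV has a single label. The number of cells of each type does not depend on $i$ or $z$.

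In a cell of Type III, put $y_j=\xi_jf(x_j)$. Its $j$th object has label $u$ if $y_j=1$, and label $v_j$ otherwise. The value of $\psi$ on the cell is thus a function $R(y)$, which is the same for all $(u,v,w)$ by symmetry of $\psi$.

The count of label $v$ does not depend on $y_d$, and the count of label $w$ does not depend on $y_1$. So only label $u$ contributes to the top Fourier coefficient of $R$. Its count is $\ell+|\{j:y_j=1\}|$, and Eq. (5) gives $\hat R([d])=\kappa/(K2^d)$.

As $\xi$ varies, $y$ ranges over all sign vectors with product $zs\operatorname{sgn}\kappa\prod_jf(x_j)$. All Fourier terms other than the constant and the top term cancel, leaving

$$\sum_\xi R(y)=2^{d-1}\hat R(\emptyset)+\frac{|\kappa|}{2K}\,zs\prod_jf(x_j).$$

Sum over tuples, triples and the $m$ copies, and divide by the number $n/m$ of cells. This gives the first identity, with

$$\zeta=\frac{m^2(K-1)(K-2)|\kappa|}{2K(2K-1)B_0}.$$

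The number $Z_0$ is the average of the two values for $z=\pm1$, so it lies in the stated interval.

Applying a permutation of $[K]$ to the block names preserves the block sizes and the multiplicities of all kinds of cells. Hence the profile of $(\pi_f,\sigma_{i,z})$ is invariant under permutations of the labels. Lemma 1(3) gives the second identity. □

The cells of Types I and II ensure that no other blockwise partitioning does better.

**Lemma 5.** *For every blockwise $\pi$, there is a word $f$ such that $Z(\pi,\sigma_{i,z})\le Z(\pi_f,\sigma_{i,z})$ for all $i$ and $z$.*

*Proof:* For $u\ne v$, say that $B(x,u,v)$ is in state $+$ if its label is $u$, in state $-$ if its label is $v$, and *stray* otherwise. Call $x$ *consistent* if these blocks are all in state $+$ or all in state $-$.

We repair the inconsistent positions one at a time, putting all their blocks in state $+$. The result is some $\pi_f$, and it does not depend on $(i,z)$. It remains to show that no repair decreases the sum of $\psi$ over the cells.

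After the repair of $x$, all its cells of Types I and II have value $\psi_2$. Before the repair, each of its Type I cells has value $\psi_2$ or $\psi_3$, because it meets two different anchors.

Suppose some block of $x$ is stray. Then $\lambda_1$ cells of Type I rise from $\psi_3$ to $\psi_2$, and no cell of Type I falls. At most $2K^3\lambda_2+J$ other cells change, each by at most $\Psi$. By Eq. (6), the sum does not decrease.

Suppose instead that no block of $x$ is stray. Then the Type I cells keep their values. No Type II cell of $x$ has a single label, because its first block does not have label $w$. So none of these cells falls.

Join two ordered pairs of distinct labels if they agree in their first or second coordinate. Since $K\ge3$, this graph is connected: one can pass from $(u,v)$ to $(u',v')$ through $(u,w)$ and $(u',w)$, for any $w\notin\{u,u'\}$. Thus two adjacent blocks have different states.

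- If they share the first coordinate, name them so that $B(x,u,v)$ is in state $-$ and $B(x,u,w)$ is in state $+$.
- If they share the second, name them so that $B(x,v,u)$ is in state $+$ and $B(x,w,u)$ is in state $-$.

In both cases, the corresponding $\lambda_2$ cells of Type II carry the three labels $v,u,w$. They rise from $\psi_3$ to $\psi_2$. By Eq. (6), this pays for the at most $J$ cells of Type III that change. □

#### 4.3.3 The Lower Bound

A consensus method need not return a blockwise partitioning, so we add one more kind of BP. Call the anchors and the blocks $B(x,u,v)$ with $u\ne v$ the *atoms*. Let $G_0$ be the generator that cuts each atom uniformly at random into cells of size $m$. By Lemma 1(2), $\Gamma_{G_0}(\pi_f)=U_{\max}$ for every $f$.

**Lemma 6.** *For every $\tau>0$, there is $\omega>0$, depending only on $U,K,\tau$, with the following property. If $\Gamma_{G_0}(\pi)\ge U_{\max}-\omega$, then some word $f$ satisfies*

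$$U(\pi,\sigma_{i,z})\le U(\pi_f,\sigma_{i,z})+\tau\qquad\text{for all }i,z.$$

*Proof:* Define the *imbalance* of a profile as $\sum_u|\mathbb EY_u-1/K|$. There is $0<\gamma<1/(4K^2)$ such that

$$U(Y)\le g(\mathbb E\psi(Y'))+\tau\tag{7}$$

whenever $Y$ has imbalance at most $\gamma$ and $Y'$ is within distance $2\gamma$ of $Y$. Otherwise, compactness and continuity would produce a balanced profile violating Lemma 1(3).

Define the *defect* of a profile as its imbalance plus $\mathbb E[1-\|Y\|_2^2]$. The defect is continuous, is at most 3, and vanishes at the unique maximizer of $U$. So there is $\omega'>0$ such that $U\ge U_{\max}-\omega'$ forces a defect of at most $\gamma/4$. Take $\omega=\gamma\omega'/12$. By Markov's inequality, the expected defect of $(\pi,\sigma)$ under $\sigma\sim G_0$ is at most $\gamma/2$. In particular, the imbalance of $\pi$, which does not depend on $\sigma$, is at most $\gamma/2$.

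Consider an atom with label distribution $\rho$. Two distinct random objects from a random cell of this atom form a uniformly random pair of distinct objects of the atom. Their labels differ with probability at least $1-\|\rho\|_2^2\ge1-\max_u\rho_u$. Within a given cell, the probability that they differ is $\frac m{m-1}(1-\|Y\|_2^2)\le2(1-\|Y\|_2^2)$. Averaging over atoms, we see that giving each atom its most frequent label changes at most $\gamma n$ labels. Call the result $\pi'$.

If two anchors had the same label $u$ in $\pi'$, then $\pi$ would have

$$p_{u+}\ge\frac2{2K-1}-\gamma>\frac1K+\frac\gamma2,$$

which is impossible. After renaming the labels, which does not affect $U$, the partitioning $\pi'$ is therefore blockwise. Eq. (7) gives $U(\pi,\sigma_{i,z})\le g(Z(\pi',\sigma_{i,z}))+\tau$. Lemmas 5 and 4 finish the proof. □

**Theorem 2.** *Let $U$ be regular of degree $D$, and let $K\ge3$. For every finite $d$ with $2\le d\le D$ and every $0<\delta\le1$, there are $\epsilon,A>0$ such that*

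$$r^*(AN,\epsilon)\ge k_d(N,\delta)/A\qquad\text{for all }N.$$

*The bound holds even for generators whose BPs are all uniform, with a common number $q$ of cells satisfying $K\le q\le\sqrt n$ and $n=O(q^2)$.*

*Proof:* Apply the construction to a code with $k=k_d(N,\delta)$. Every BP has $q=n/m=O(N)$ cells. Put

$$\Delta=\min\{g(t+\zeta\theta)-g(t):\varphi(1)\le t\le\max\psi\}>0.$$

Take $\omega$ from Lemma 6 with $\tau=\Delta/4$. Choose a rational $\eta\in(0,1/2]$ with $\eta U_{\max}\le\omega/2$.

For a message $b$, let $G_b$ be the following generator. With probability $1-\eta$, it draws from $G_0$. Otherwise, it draws $i\in[k]$ uniformly and returns $\sigma_{i,b_i}$. By Lemmas 3 and 4,

$$\max_\pi\Gamma_{G_b}(\pi)\ge\Gamma_{G_b}(\pi_{\mathcal F(b)})\ge(1-\eta)U_{\max}+\eta\big(g(Z_0)+\Delta\big).\tag{8}$$

To each $\pi$ assign a word $f(\pi)$, without reference to $b$. Use Lemma 6 if it applies, and the all-ones word otherwise. We claim that

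$$\Gamma_{G_b}(\pi)\le(1-\eta)U_{\max}+\eta\Big(\frac\Delta4+\frac1k\sum_iU(\pi_{f(\pi)},\sigma_{i,b_i})\Big).\tag{9}$$

When Lemma 6 applies, this is immediate. Otherwise,

$$\Gamma_{G_b}(\pi)\le(1-\eta)(U_{\max}-\omega)+\eta U_{\max}\le(1-\eta)U_{\max},$$

and Eq. (9) holds because $U\ge0$.

Now draw $b$ uniformly, and give any consensus method $r$ BPs from $G_b$. Let $\hat\pi$ be its output, and let $I$ be the set of indices $i$ that the generator drew, so $|I|\le r$. Condition on all random choices of the generator and the method, and on $(b_i)_{i\in I}$. This fixes $f=f(\hat\pi)$, while the other bits of $b$ remain uniform.

For $i\notin I$, Lemma 4 and concavity bound the conditional expectation of $U(\pi_f,\sigma_{i,b_i})$ by

$$\tfrac12g\big(Z_0+\zeta\Theta_i(f)\big)+\tfrac12g\big(Z_0-\zeta\Theta_i(f)\big)\le g(Z_0).$$

For $i\in I$, it is at most $U_{\max}\le g(Z_0)+U_{\max}$. By Eqs. (8) and (9), the regret averaged over $b$ is at least

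$$\eta\Big(\frac{3\Delta}4-\frac{rU_{\max}}k\Big).$$

If $r\le\Delta k/(4U_{\max})$, some $G_b$ therefore forces regret at least $\eta\Delta/2$. This proves the bound with $\epsilon=\eta\Delta/4$.

Finally, multiply every block size, every cell size, and every contribution of a block to a cell by $q$. The number of cells and the profiles of blockwise partitionings are unchanged. The proof of Lemma 6 used only that cells have at least two objects. The same argument thus applies with $n=mq^2$. □

**Remark 2.** Theorems 1 and 2 match up to constants in the parameters. In this sense, maximizing the KCC objective uses the ensemble optimally. Since $U$ is uniformly continuous in the profile, the lower bound also concerns the partitioning itself. In expectation, the output differs from every maximizer of $\Gamma_{G_b}$ on a constant fraction of the objects.

**Remark 3.** The hard generators can be produced by random feature selection, one of the two strategies used in [3]. Their probabilities are rational. Give the data one feature per possible BP, repeated in proportion to its probability, whose value is the cell index. Exact K-means with $q$ clusters on one random feature then samples from $G_b$.

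**Remark 4.** Selecting and reweighting BPs from a known pool does not avoid the bound, if the whole consensus function is to be preserved. Take the equally weighted pool $\{\sigma_{i,1}\}_{i\le k}$ and any weighted subensemble with index set $I$. As in [10], let $b_i=1$ exactly on $I$. At $\pi_{\mathcal F(b)}$, the subensemble has value at least $g(Z_0)+\Delta$, while the pool has value at most $g(Z_0)+|I|U_{\max}/k$. Accuracy $\Delta/2$ therefore requires $|I|=\Omega(k)$.

## 5 Handling Incomplete Basic Partitionings

We now show that missing labels leave the characterization unchanged.

### 5.1 Problem Description

An incomplete BP $\sigma$ partitions a nonempty subset $\mathcal X_\sigma\subseteq\mathcal X$. Following [3, Eq. (39)], its utility is $\rho_\sigma=|\mathcal X_\sigma|/n$ times the utility computed on $\mathcal X_\sigma$ alone. A generator is now any distribution over incomplete BPs. In particular, the missing set may depend on the cells in any way.

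### 5.2 Solution

**Theorem 3.** *Theorems 1 and 2 remain true when generators may return incomplete BPs.*

*Proof:* Complete BPs are a special case, so the lower bound carries over.

For the upper bound, give the cells of $\sigma$ weight 1. If $\mathcal X\setminus\mathcal X_\sigma$ is nonempty, add it as one more cell with weight 0. The moments of the profile on $\mathcal X_\sigma$ are then $M_{ue}/\rho_\sigma$. With $F$ the polynomial from the proof of Theorem 1, put

$$F_\sigma(M)=\rho_\sigma F\big((\min\{1,M_{ue}/\rho_\sigma\})_{u,e}\big).$$

This is within $\epsilon/3$ of the utility. Its bound and Lipschitz constant are no larger than those of $F$ on $[0,1]^{Kd}$, because the factors $\rho_\sigma$ and $1/\rho_\sigma$ cancel. Lemma 2 applies with $q+1\le2q$ cells. □

## 6 Results for Specific Utility Functions

In this section, we combine the characterization with the known bounds on codes, and then treat the common utility functions that fall outside Definition 3.

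### 6.1 Classification by Degree

**Corollary 1.** *Let $U$ be regular of degree $D$, and fix $K\ge3$.*

1. *If $D=2$, then $r^*(q,\epsilon)=\Theta(\log q)$ for every sufficiently small fixed $\epsilon$.*
2. *If $D\ge3$, then for every sufficiently small fixed $\epsilon$,*
$$r^*(q,\epsilon)\ge\exp\Big(\Omega\Big(\frac{(\log\log q)^2}{\log\log\log q}\Big)\Big)=(\log q)^{\omega(1)}.$$
3. *If $3\le D<\infty$, then $r^*(q,\epsilon)\le q^{1-2/D}(\log q)^{O(1)}$ for every fixed $\epsilon$.*
4. *If $D=\infty$, then for every $t$ there is $\epsilon>0$ with $r^*(q,\epsilon)\ge\exp((\log\log q)^t)$ for all large $q$. For every $\epsilon>0$, there is $c>0$ with $r^*(q,\epsilon)=O(q^{1-c})$.*
5. *If $D=\infty$, then $r^*(q,\epsilon)=q^{o(1)}$ for every fixed $\epsilon$ if and only if $k_d(N,\delta)=N^{o(1)}$ for all fixed $d$ and $\delta$.*

*Proof:* The function $r^*$ is nondecreasing in $q$ and nonincreasing in $\epsilon$. Claims 1–4 follow by substituting (C1)–(C3) into Theorems 1 and 2. For the lower bound in claim 4, use (C2) with an integer exponent greater than $t$. In claim 5, Theorem 1 gives the "if" direction and Theorem 2 gives the "only if" direction. □

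**Remark 5.** The hard instances have $n=\Theta(q^2)$, so the lower bounds also hold with $n$ in place of $q$, for infinitely many $n$. Better codes improve them at once. A recent preprint [19, Theorem 25] gives binary constant-query codes of length $2^{2^{O((\log\log k)^2)}}$. With these codes, Theorem 2 yields $r^*(q,\epsilon)\ge\exp\exp(\Omega(\sqrt{\log\log q}))$ for the entropy utility.

**Remark 6.** For large data sets, Wu et al. found it helpful to narrow the range of basic cluster numbers from $[K,\sqrt n]$ to $[2,2K]$. Theorem 1 shows a further benefit of this choice. With $q=2K$, an ensemble size independent of $n$ suffices for every regular utility function.

### 6.2 The Category Utility Function

On uniform BPs, the normalized category utility $NU_c$ of [3] equals

$$U_\chi=\sum_{u:\,p_{u+}>0}\frac{\mathbb EY_u^2}{\mathbb EY_u}-1.$$

This function is quadratic, but it violates condition 3 of Definition 3. We treat it directly, with the matrix and Cayley graph arguments familiar from [4], [8].

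**Proposition 1.** *For $U_\chi$, every fixed $K\ge2$ and every fixed $0<\epsilon<1/4$, we have $r^*(q,\epsilon)=\Theta(\log q)$.*

*Proof:* Let $P_\pi$ and $P_\sigma$ be the orthogonal projections onto the functions that are constant on clusters and on cells, respectively. Then $U_\chi+1=\operatorname{tr}(P_\pi P_\sigma)$ and $\operatorname{tr}P_\pi\le K$.

For symmetric matrices $P_i$ of order $\nu$, the matrix Rademacher bound [20, Theorem 4.1.1] states that

$$\mathbb E\Big\|\sum_i\xi_iP_i\Big\|\le\Big(2\Big\|\sum_iP_i^2\Big\|\ln(2\nu)\Big)^{1/2}.$$

After symmetrization, apply it on the sum of the ranges of the $P_{\sigma_i}$, which has dimension at most $rq$. This gives $\mathbb E\max_\pi|\Gamma_\Pi-\Gamma_G|\le2K\sqrt{2\ln(2rq)/r}$, and hence the upper bound.

For the lower bound, let $\mathcal X$ consist of $\mathbb F_2^h$ and $K-2$ extra pairs, which are cells of every BP. Choose a hidden $s\ne0$ uniformly. The generator draws a uniform $y\in s^\perp\setminus\{0\}$ and uses the cells $\{x,x+y\}$. Thus $q=2^{h-1}+K-2$. The extra pairs and the two cosets of $s^\perp$ form a partitioning with $\Gamma_G+1=K$.

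Let $P_0$ project onto the span of the indicators of $\mathbb F_2^h$ and of the extra pairs. Let $P_s$ project onto the character $(-1)^{s\cdot x}$. Diagonalizing by characters gives $\mathbb EP_\sigma\preceq\frac12(\mathrm{Id}+P_0+P_s)$. Hence

$$\Gamma_G(\pi)+1\le K-\tfrac12+\tfrac12\operatorname{tr}(P_\pi P_s).$$

Given $r$ BPs, $s$ is uniform on a set of at least $2^{h-r}-1$ vectors. Since $\sum_sP_s\preceq\mathrm{Id}$, the expectation of $\operatorname{tr}(P_{\hat\pi}P_s)$ is at most $K/(2^{h-r}-1)$. The average regret is therefore at least $1/4$ whenever $r\le h-\log(2K+1)$. □

### 6.3 Normalized Mutual Information and Variation of Information

The proof of Theorem 1 uses only that $U$ is continuous and determined by the moments. The proof of Theorem 2 uses only the conclusions of Lemma 1, invariance under renaming labels, and conditions 1 and 2 of Definition 3. Consider

$$U_{\rm NMI}=\frac{I(\pi;\sigma)}{\sqrt{H(\pi)}},\qquad U_{\rm VI}=2I(\pi;\sigma)-H(\pi)+\log K,$$

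with $U_{\rm NMI}=0$ when $H(\pi)=0$. Since $0\le I(\pi;\sigma)\le H(\pi)\le\log K$, both are continuous and nonnegative. Both are maximized exactly when $Y$ is uniform on the vertices. On balanced profiles they equal $g(\mathbb E\psi(Y))$ with $\varphi(t)=t\log t$, where $g(z)=z/\sqrt{\log K}$ and $g(z)=2z$, respectively.

Theorems 1 and 2 therefore hold for both, with $D=\infty$. Regret in $U_{\rm VI}$ is exactly excess variation of information [21]. When the BPs are uniform with $q$ cells, $U_{\rm NMI}$ is $\sqrt{\log q}$ times the normalized mutual information of Strehl and Ghosh [1].

Table 2 summarizes the results. For uniform BPs with a common number of cells, the standard and normalized forms in [3] differ by a positive factor. The table refers to this setting, with $K\ge3$ and regret measured as a small fixed fraction of the range of the utility. For $U_H$ and the variation of information, no assumption on the cell sizes is needed.

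**TABLE 2. The Critical Ensemble Size**

| Utility function | Matching codes | Lower bound | Upper bound |
|---|---|---|---|
| $U_c$, $U_{\cos}$, and their normalized forms | 2 queries | $\Omega(\log q)$ | $O(\log q)$ |
| $U_{L_5}$, $NU_{L_5}$ | 5 queries | $(\log q)^{\omega(1)}$ | $\tilde O(q^{3/5})$ |
| $U_{L_8}$, $NU_{L_8}$ | 8 queries | $(\log q)^{\omega(1)}$ | $\tilde O(q^{3/4})$ |
| $U_H$, $NU_H$, NMI, VI | any constant number of queries | $(\log q)^{\omega(1)}$ | $O(q^{1-c})$ |

## 7 Concluding Remarks

In this paper, we characterized the number of basic partitionings that consensus clustering needs under regular utility functions. The number is governed by the degree of the utility function and by the number of basic clusters, and it matches the message length of locally decodable codes. A logarithmic ensemble suffices exactly for degree two. For the entropy utility, no method succeeds in general with a polylogarithmic ensemble, and missing labels do not change the answer.

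These are worst-case asymptotic statements, and the accuracy constant in Theorem 2 is very small. They do not contradict the good behavior of 50 basic partitionings on benchmark data. They show that a general guarantee for such ensembles must use further properties of the generator. The gaps in Table 2 cannot be narrowed without narrowing the corresponding gaps for codes. Finally, our lower bound needs three labels, and we leave open whether Theorem 2 holds for $K=2$.
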